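# Which Sigmoids Boost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Duffy and Helmbold asked which potential functions turn gradient descent into a PAC boosting algorithm. They gave conditions for success and conditions for failure, with a wide gap between them, and left tunable and time-varying potentials open. We give two necessary and sufficient conditions for smooth potentials that are convex or sigmoidal. The first applies when the scale of the potential may be tuned or varied over time. The second applies to a fixed potential whose right tail decays at least like a power. These conditions show that no schedule of scales makes the DOOM II potential boost, that the bounded two-temperature logistic loss boosts once its scale is tuned, and that some fixed, bounded, sigmoidal potentials are PAC boosters.

## 1 Introduction

A boosting algorithm turns a learner that is slightly better than guessing into one of arbitrary accuracy [1]. The best known example, AdaBoost [2], performs gradient descent on an exponential potential of the margins, and other potentials give other algorithms [3, 4]. Convex potentials can be defeated by label noise [5], so there is lasting interest in sigmoidal ones, which give up on badly misclassified examples.

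Duffy and Helmbold [6] asked which of these algorithms still boost. They proved that convex potentials with a roughly exponential tail do, and that a class of sigmoidal potentials do not. They concluded that sigmoids are unsuitable, while noting that their results cover neither the tunable scale of DOOM II [4] nor the time-varying potential of BrownBoost [7].

Telgarsky [8, 9] later gave rates for broad families of convex potentials. Nock and Mansour [10] handle almost any loss with a different algorithm based on secants, whose rate needs a regularity assumption on the weights met during the run. Bounded potentials such as the two-temperature loss [11] and the $\alpha$-loss [12] have been studied for their robustness. None of these works decides whether gradient descent on a given sigmoid is a PAC booster.

We settle this question in two settings, for the potentials described in Section 3. Write $w=-p'$ for the weight function of the potential $p$. Our main result, Theorem 5, says the following.

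- If the scale may be tuned, or changed in every round, then $p$ boosts exactly when $\max_{s\le\Lambda}w(-s)/w(rs)$ grows at least like a positive power of $\Lambda$ for every $r\in(0,1)$.
- If $p$ is fixed, then it boosts exactly when for all large $K$ there are $1\le a<b\le\mathrm{poly}(K)$ with $b\,w(-b)\ge Ka\,w(-a)$ and $w(-b)\ge Kw(a)$.

Each condition is met by some bounded sigmoids. The usual analysis misses this because it compares the decrease in one round with the total potential, most of which belongs to abandoned examples. We compare the decrease with the distance from the total potential to a set of $m+1$ levels, where $m$ is the sample size.

## 2 The Boosting Model

Examples $(x,y)$ are drawn from an unknown distribution $D$ and labeled $\pm1$ by a target concept. The booster draws one sample $S$ and calls the weak learner on reweightings of it. We adopt the working assumption of [6] that every base hypothesis has an edge.

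**Definition 1** *A weak learner with edge $r\in(0,1)$ and hypothesis class $\mathcal H$, when handed a distribution $D_t$ on the sample, returns a $\pm1$ valued $h\in\mathcal H$ with $\sum_iD_t(i)y_ih(x_i)\ge r$. Its choice is otherwise adversarial and may depend on earlier rounds.*

A weak PAC learner can be used in this role by repeating it until the edge is attained.

**Definition 2** *An algorithm boosts if the following holds for each $r$. Its sample size, number of rounds and scale (see Section 3) are bounded by a polynomial in $d,1/\epsilon,1/\delta$. For every target, distribution, and weak learner with edge $r$ whose class has VC dimension $d$, it returns with probability at least $1-\delta$ a master hypothesis $F$ with $\mathbf P_D[yF(x)\le0]\le\epsilon$.*

Our notation is as follows.

- $w(u)=-p'(u)$, and $\ell(s)=w(-s)$ is the left tail of $w$.
- $u_{i,t}$ is the margin at which $p$ is evaluated for example $i$ after round $t$. We often drop $t$.
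- $\Phi_t=\sum_ip(u_{i,t})$ and $W_t=\sum_iw(u_{i,t})$. The next distribution is $D_{t+1}(i)=w(u_{i,t})/W_t$.

We use the margin bound of Schapire *et al.* [13, Theorem 2]. If $m\ge d\ge1$, then with probability at least $1-\delta$ every convex combination $F$ of hypotheses from $\mathcal H$ satisfies, for all $\theta>0$,

$$\mathbf P_D[yF(x)\le0]\le\mathbf P_S[yF(x)\le\theta]+O\left(\sqrt{\frac{d\log^2(m/d)/\theta^2+\log(1/\delta)}{m}}\right).\tag{1}$$

## 3 Gradient Descent with Fixed and Varying Scales

Each potential gives the two algorithms of [6]. The *un-normalized algorithm* starts from $F_0=0$, sets $F_{t+1}=F_t+\alpha h_{t+1}$, and uses $u_i=y_iF_t(x_i)$. The *normalized algorithm at scale $\lambda$* starts from $F_1=h_1$, sets $F_{t+1}=(F_t+\alpha h_{t+1})/(1+\alpha)$, and uses $u_i=\lambda y_iF_t(x_i)$. Both choose $\alpha\in[0,1]$ to minimize $\Phi_{t+1}$, and may return any iterate.

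We also consider a much larger family. In each round a *rescaling algorithm* picks any nonnegative combination $f$ of the hypotheses received so far, and uses $u_i=y_if(x_i)$. It finally returns any such combination. Its *scale* is the largest sum of coefficients among the $f$ it uses. This family contains descent on $p(\lambda_tu)$ for every adaptive schedule $\lambda_t$ and every step rule, including totally corrective updates.

Throughout, $p$ is twice continuously differentiable, $w>0$, and $p(u)\to0$ as $u\to\infty$. We call $p$ *admissible* if

1. $w$ is unimodal, that is, $w(v)\ge\min\{w(u),w(u')\}$ for $u\le v\le u'$, and
2. $|w'(u)|\le B(1+|u|)^Bw(u)$ for some constant $B$.

The first condition says that $p$ is convex or sigmoidal. An admissible $p$ is *tame* if there are $M,q\ge1$ with $|w'|\le Mw$ everywhere and $p(u)\le q\,u\,w(u)$ for $u\ge1$. The last inequality relaxes the condition $p\le qw$ of [6], and it implies

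$$p(u')\le(u/u')^{1/q}p(u)\qquad(1\le u\le u').\tag{2}$$

We record some consequences of unimodality. Since $\int_0^\infty w<\infty$, there is $U\ge1$ with $w(U)<w(0)$. Then $w$ is nonincreasing on $[U,\infty)$, and $w(s)=O(1/s)$. If $w$ is unbounded, it is nonincreasing everywhere. Say that $p$ *gives up* if $\inf_{u\le0}w(u)=0$. In that case $w$ is bounded, and any $s_0>0$ with $\ell(s_0)<w(0)$ satisfies

$$w(u)\ge\ell(s)\quad\text{whenever } s\ge s_0\text{ and }-s\le u\le0.\tag{3}$$

In particular $\ell$ is then nonincreasing on $[s_0,\infty)$.

Our two criteria use the following notions.

**Definition 3** *The tail ratio of $p$ is $Q_r(\Lambda)=\sup_{0\le s\le\Lambda}\ell(s)/w(rs)$. A $K$-window is a pair $1\le a<b$ with*

$$b\,\ell(b)\ge K\,a\,\ell(a)\qquad\text{and}\qquad\ell(b)\ge K\,w(a).$$

*We say that $p$ has polynomial windows if, for some $C$ and all large integers $K$, it has a $K$-window with $b\le K^C$.*

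Note that $Q_r\ge1$. For $r'\le r$ we have $Q_{r'}=O(Q_r)$, because $w(r's)\ge\min\{w(0),w(rs)\}$ and $w$ is bounded on $[0,\infty)$. A potential that does not give up has polynomial windows. Indeed, $\ell(b)$ and $\ell(b)/\ell(a)$ are then bounded away from zero for $b\ge a\ge0$, so $(K^2,K^4)$ is a $K$-window for large $K$.

## 4 Potentials That Fail to Boost

The negative result of [6] rests on hiding misclassified examples behind the weight of well classified ones. We first show that this idea defeats every schedule of scales at once.

**Theorem 1** *For each odd $N\ge3$ there are a constant $c_N>0$ and a weak learner with edge $1/(2N)$ on a domain of $N+1$ points with the following property. For every admissible $p$ and every $\Lambda\le\infty$ with $Q_{1/N}(\Lambda)<\infty$, there is a distribution on which every rescaling algorithm of scale at most $\Lambda$ has error at least $c_N/Q_{1/N}(\Lambda)$ with probability at least $0.8$. This holds for every sample size and number of rounds.*

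**Proof:** The domain is $\{0,1,\dots,N\}$ and all labels are $+1$. Arrange $1,\dots,N$ in a cycle. An *arc hypothesis* is $+1$ on $(N+1)/2$ consecutive points of the cycle and $-1$ elsewhere, including at $0$. The learner returns an arc hypothesis with edge at least $1/(2N)$ if one exists, and the constant $+1$ otherwise. If the point $0$ has weight $\beta$, the average edge of the $N$ arcs is $(1-\beta)/N-\beta$. So an arc is returned whenever $\beta\le1/(4N)$.

Write $Q=Q_{1/N}(\Lambda)$. Give the point $0$ probability $\mu=c_N/Q$, and spread the rest evenly. Choose $m_N$ so that, for $m\ge m_N$ and any $\mu\le1/4$, all points of the cycle have sample frequency at least $1/(2N)$ with probability at least $0.9$. Put $c_N=\min\{1/(10m_N),1/(80N^2)\}$.

If $m<m_N$, then with probability at least $0.9$ the point $0$ is not sampled, and only arcs are returned.

If $m\ge m_N$, then by Markov's inequality, with probability at least $0.8$ the cycle has the stated frequencies and $0$ has frequency at most $10\mu$. Suppose only arcs have been returned so far, and let $f$ have coefficient sum $s\le\Lambda$. Then $f(0)=-s$, and $f$ averages $s/N$ over the cycle. Hence some point of the cycle has margin in $[-s,s/N]$. By unimodality,

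$$\beta\le\frac{10\mu\,\ell(s)}{\min\{\ell(s),w(s/N)\}/(2N)}\le20N\mu Q\le\frac1{4N}.$$

By induction only arcs are ever returned. In both cases the master hypothesis errs at $0$. ∎

The condition $w(-2u)\le\beta w(u)$ of [6, Theorem 1] says that $Q_{1/2}$ is bounded. For admissible potentials it therefore rules out all rescaling algorithms.

**Corollary 1** *No rescaling algorithm boosts, even with unlimited scale, for the DOOM II potential [4], the "Squared Error(p)" potential [3], or the $\alpha$-loss with $\alpha>1$ [12].*

**Proof:** Each weight function is a constant times $(1+e^{-ku})^{-a}(1+e^{ku})^{-b}$ with $a,b,k>0$. Such a potential is admissible, and $Q_{1/N}(\infty)<\infty$ once $N\ge b/a$. ∎

Against a fixed potential the adversary can do more. It can release abandoned examples in a steady stream, so that those approaching margin zero hide the rest.

**Theorem 2** *There is an absolute constant $C_0$ for which the following holds. Let $p$ be admissible, let $n\ge1$ and $K\ge K_0(p,n)$ be integers, and put $T=K^{n^2}$. Suppose that*

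1. *$p$ gives up, and*
2. *$p$ has no $K$-window with $b\le T$.*

*Then there is a weak learner with edge $1/2$, using thresholds on $[0,1]$, such that under the uniform distribution and for every $m$, with probability at least $0.9$, the first $T$ iterates of the un-normalized algorithm all have error at least $K^{-C_0n}$.*

**Proof:** All labels are $+1$. Put $\Gamma=K^n$ and $N=8\Gamma$.

*Blocks.* Call $s\ge0$ *exposed* if $\ell(s)\ge K\Gamma w(s)$. For large $K$ every exposed point is at least $\max\{s_0,8\}$. Working from the left, cover the exposed points of $[0,T]$ by at most $n$ blocks $[a,a']$, where $a$ is exposed and $a'=\min\{\Gamma a,T\}$.

Every $s$ in a block satisfies $s\ell(s)\le Ka\ell(a)$. If $\ell(s)\ge Kw(a)$, this holds because $(a,s)$ is not a $K$-window. Otherwise $s\ell(s)\le\Gamma aKw(a)\le a\ell(a)$.

For each block define $g(s)=\ell(\max\{s,a\})$ and $G(s)=\int_0^sg$. Both $g$ and $g/G$ are nonincreasing, and for large $K$

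$$G(a')/G(a/4)\le4(1+K\ln\Gamma)\le K^2.\tag{4}$$

*The release schedule.* Let $\sigma_i=(1+1/N)^i$ for those $i\ge0$ with $\sigma_i\le T$. Define

$$\xi(\sigma)=\frac1n+\sum_{\text{blocks}}\frac{72\,\sigma g(\sigma)}{G(\sigma)}\mathbf 1[a/2\le\sigma\le a'],\qquad z(\tau)=\frac1{18K\Gamma}\prod_{\sigma_i\le\tau}\Bigl(1+\frac{\xi(\sigma_i)}N\Bigr)^{-1}.$$

We bound $\sum_i\xi(\sigma_i)/N$. There are at most $3N\ln T$ grid points, so the term $1/n$ contributes at most $3n\ln K$. Since $\sigma_i/N\le2(\sigma_i-\sigma_{i-1})$, each block contributes at most $144\int_{a/4}^{a'}g/G$, which is at most $288\ln K$ by (4). Hence $z(T)\ge K^{-291n}/(18K\Gamma)$.

The values of $z$ cut $[0,1]$ into cells. These are the top cell $[z(0),1]$, the bottom cell $[0,z(T))$, and for each $i$ a cell with left endpoint $z(\sigma_i)$ and length $\xi(\sigma_i)z(\sigma_i)/N$. Every cell has length at least $\mu=z(T)/(nN)\ge K^{-O(n)}$.

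Call the sample *typical* if $m\ge24/\mu^2$ and the frequency of each cell is between $1/2$ and $3/2$ times its length. The empirical distribution function deviates from the true one by more than $\mu/4$ with probability at most $2e^{-m\mu^2/8}$ [14]. So a sample of size at least $24/\mu^2$ is typical with probability at least $0.9$.

On a sample that is not typical, the learner always predicts $+1$ exactly from the smallest sample point upward. If $m<24/\mu^2$, this forces error at least $\mu^2/240$ with probability at least $0.9$.

On a typical sample, let $\tau$ be the sum of the steps taken so far. The learner predicts $+1$ exactly on $[z(\tau),1]$. The bottom cell is then misclassified by all of the first $T$ iterates, so it remains only to check the edge.

*The edge.* The examples below $z(\tau)$ have been misclassified in every round. They have margin $-\tau$ and total weight at most $\frac32mz(\tau)\ell(\tau)$. It suffices to find weight $\frac92mz(\tau)\ell(\tau)$ among the other examples.

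If $\tau$ is not exposed, use the top cell. It holds at least $m/4$ examples of margin $\tau$, whose weight is at least $m\ell(\tau)/(4K\Gamma)=\frac92mz(0)\ell(\tau)$.

If $\tau$ is exposed, take a block containing it and put $\zeta=\tau/N\le a/8$. For $j=1,\dots,N/2$, the $j$th grid point $\sigma$ above $\tau/2$ is at most $\tau/2+j\zeta\le\tau$. Its cell has length at least $36\zeta\ell(\tau)z(\tau)/G(\tau)$. This cell was misclassified until the sum of the steps first reached a value $\sigma'\ge\sigma$, and has been classified correctly since. As $\sigma'\le\sigma+1$, its margin $\tau-2\sigma'$ lies in $[-2j\zeta-2,0]$. By (3), each of its examples has weight at least $g(2j\zeta+2)$. Since $2\zeta+2\le a/2$,

$$\sum_{j=1}^{N/2}g(2j\zeta+2)\ge\frac{G(\tau)-G(a/2)}{2\zeta}\ge\frac{G(\tau)}{4\zeta}.$$

These cells therefore have weight at least $\frac m2\cdot\frac{36}4z(\tau)\ell(\tau)$, as required. ∎

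## 5 Potentials That Do Boost

We now show that these two adversaries are the only obstacles. We begin with the standard one-step estimate (compare [4, 6]).

**Lemma 1** *Let $M\ge1$, $|v_i|\le2$ and $\sum_iw(u_i)v_i\ge rW/4$. Move each $u_i$ to $u_i+rv_i/(64M)$, and suppose $|w'|\le Mw$ along the way. Then $\Phi$ decreases by at least $\kappa W$, where $\kappa=r^2/(512M)$.*

**Proof:** Along the way each weight differs from $w(u_i)$ by at most $(e^{r/32}-1)w(u_i)\le rw(u_i)/16$. So the derivative of $\Phi$ in direction $v$ stays below $-rW/4+rW/8=-rW/8$. ∎

The proofs below remain valid if the line search is replaced by this explicit step.

For a sigmoid, $W$ can be far smaller than $\Phi$, and Lemma 1 alone is too weak. The following counting argument is our main tool. For an interval $I=[a_-,a_+]$ define

$$\varphi(u)=\min\{p(a_-)-p(u),\ p(u)-p(a_+)\}\quad(u\in I),\qquad L=\{jp(a_-)+(m-j)p(a_+):0\le j\le m\},$$

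and put $\varphi=0$ outside $I$. Let $E_t=\max_i\varphi(u_{i,t})$. The margins outside $I$ are measured by

$$V_t=\sum_i\bigl(p(u_{i,t})-p(a_-)\bigr)_+,\qquad R_t=\sum_i\bigl(p(a_+)-p(u_{i,t})\bigr)_+\le mp(a_+).$$

Rounding each $p(u_{i,t})$ to the nearer of $p(a_-)$ and $p(a_+)$ gives a level $\omega_t\in L$ with

$$|\Phi_t-V_t-\omega_t|\le mE_t+R_t.\tag{5}$$

**Lemma 2** *Let $w$ be unimodal with $|w'|\le Mw$ on $I$, and let $0<\kappa\le1/M$ and $J\ge1$. In a run where $\Phi$ never increases, at most $2(m+1)(1+3J|I|/\kappa)$ times $t$ satisfy both of the following:*

1. *$\Phi_t-\Phi_{t+1}\ge\kappa W_t$, and*
2. *some margin $u=u_{i,t}$ lies in $I$ and has $\mathrm{dist}(\Phi_t,L)\le J\varphi(u)$.*

**Proof:** Sort these times into $2(m+1)$ classes, according to the level nearest to $\Phi_t$ and the side of it on which $\Phi_t$ lies. Within a class, $\rho_t=\mathrm{dist}(\Phi_t,L)/J$ is monotone in $t$. Define two markers $u_t^-,u_t^+$ by

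$$p(u_t^-)=p(a_-)-\rho_t,\qquad p(u_t^+)=p(a_+)+\rho_t.$$

Condition 2 says that $u_t^-\le u\le u_t^+$. By unimodality, one of the markers, call it $u^*$, has $w(u^*)\le w(u)\le W_t$.

At the next time $t'$ in the class, condition 1 gives $|\rho_{t'}-\rho_t|\ge\kappa w(u^*)/J$. Within distance $\kappa/(3J)\le1/M$ of $u^*$ in $I$, the slope of $p$ is at most $3w(u^*)$ in absolute value. So this marker has moved by at least $\kappa/(3J)$.

Each marker moves monotonically, and they stay on opposite sides of the point where $p=(p(a_-)+p(a_+))/2$. Their total movement is thus at most $|I|$, and the class has at most $1+3J|I|/\kappa$ members. ∎

The bound does not depend on how small the weights become. We apply it first to the normalized algorithm.

**Theorem 3** *Let $p$ be admissible, $0<\epsilon<1$, $\lambda\ge0$ and $M\ge1$. Suppose that*

1. *$w(r\lambda/2)\le\frac{r\epsilon}4\min\{w(-\lambda),w(1)\}$, and*
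2. *$|w'|\le Mw$ on $[-\lambda,\lambda]$.*

*Then with any weak learner of edge $r$, the normalized algorithm at scale $\lambda$ reaches an iterate with $\mathbf P_S[yF_t(x)\le1/\lambda]\le\epsilon$ within $O(m^2\lambda M/r^2)$ rounds.*

**Proof:** Put $w_*=\min\{w(-\lambda),w(1)\}$, so that $w\ge w_*$ on $[-\lambda,1]$. By condition 1 and unimodality, $r\lambda/2>1$, and $w(u)\le w(r\lambda/2)$ for $u\ge r\lambda/2$.

Suppose more than $\epsilon m$ examples have $u_i\le1$. Then $W\ge\epsilon mw_*$. Splitting the examples at $u_i=r\lambda/2$ gives

$$\sum_iw(u_i)\frac{u_i}\lambda\le\frac r2W+m\,w(r\lambda/2)\le\frac{3r}4W.$$

The update adds $\frac{\lambda\alpha}{1+\alpha}v_i$ to $u_i$, where $v_i=y_ih(x_i)-u_i/\lambda$. The edge gives $\sum_iw(u_i)v_i\ge rW/4$. Since $\lambda>2$, the step of Lemma 1 is available to the line search, and $\Phi$ falls by at least $\kappa W$.

Take $I=[-\lambda,\lambda]$. All margins lie in $I$, so (5) gives $\mathrm{dist}(\Phi_t,L)\le mE_t$. Lemma 2 with $J=m$ bounds the number of such rounds. ∎

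In the un-normalized algorithm the margins are not confined in advance. A window supplies the confinement. After that we follow the plan of [6]: first bring all margins into the right tail, and then let them grow.

**Theorem 4** *Let $p$ be tame with polynomial windows, and let $0<\epsilon<1$. Put $\nu=1+\lfloor\log_2m\rfloor$, $\kappa=r^2/(512M)$ and $\theta=(\epsilon/\nu)^q\kappa/(2\nu^2)$. There is $T_1\le\mathrm{poly}(m,1/r)$ such that, with any weak learner of edge $r$ and for every $T\ge\max\{2T_1,1/\theta\}$, the un-normalized algorithm has $\mathbf P_S[yF_T(x)\le\theta T]\le\epsilon$.*

**Proof:** By Lemma 1 with $v_i=y_ih(x_i)$, every round decreases $\Phi$ by at least $\kappa W$.

*Step 1: no margin ever falls below $-b$, for some $b\le\mathrm{poly}(m,1/r)$.*

If $p$ does not give up, then $p(-s)$ grows at least linearly. Since $\Phi\le mp(0)$, we may take $b=O(m)$.

Otherwise let $K=\lceil Cm^5/\kappa\rceil$, with $C$ a large constant depending on $p$, and take a $K$-window with $b\le\mathrm{poly}(K)$. As $w$ is bounded and $w(a)\le\ell(b)/K$, we have $a\ge\max\{s_0,U\}$ for large $C$. Thus $w(a)\le\ell(b)\le\ell(a)$ and $b\ge Ka\ge2a$.

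Use $I=[-a,a]$, and put $\Delta=Ka\ell(a)/(4m+8)$. We have three facts.

- $V_0=0$, and $V$ changes by at most $m\ell(a)$ per round.
- $R_t\le mp(a)\le mqa\ell(a)\le\Delta/4$.
- A margin below $-b$ forces $V>(b-a)\ell(b)\ge Ka\ell(a)/2=(2m+4)\Delta$.

Suppose $V$ first exceeds $(2m+4)\Delta$ at time $t^*$. Call $t<t^*$ *heavy* if $mE_t\ge\Delta/4$, and *light* otherwise. At a heavy time, (5) gives

$$\mathrm{dist}(\Phi_t,L)\le(2m+4)\Delta+mE_t+\Delta/4\le m(8m+18)E_t.$$

By Lemma 2 there are $O(m^3a/\kappa)$ heavy times, with an absolute implied constant. At a light time, (5) gives $|\Phi_t-V_t-\omega_t|<\Delta/2$.

For $j=0,\dots,m+1$, consider the $\lfloor\Delta/(m\ell(a))\rfloor$ times just before $V$ first exceeds $(2j+1)\Delta$. At these times $2j\Delta<V\le(2j+1)\Delta$, and the $m+2$ groups occur in increasing order of $j$. Each group has at least $\lfloor Cm^3a/(12\kappa)\rfloor$ members, so for large $C$ it contains a light time.

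Pick one light time from each group. As $|L|=m+1$, two of them, $t<t'$, have $\omega_t=\omega_{t'}$. But $V_{t'}-V_t>\Delta$, so $\Phi_{t'}>\Phi_t$. This contradiction completes Step 1.

*Step 2: $\Phi\le p(U)$ after some $T_1\le\mathrm{poly}(m,1/r)$ rounds.*

Choose a polynomially bounded $b'\ge Um^q$ with $w(b')\le w(-b)$. If $p$ gives up it is enough that $b'\ge a$, and otherwise that $b'$ exceed a constant. By (2), $mp(b')\le p(U)$. So while $\Phi_t>p(U)$, some margin lies in $[-b,b']$.

Now use $I=[-b-1,b'+1]$. That margin gives $E_t\ge e^{-M}w(b')$. Also $V_t=0$ and $R_t\le mp(b')\le mqb'e^ME_t$. By (5), Lemma 2 applies with $J=m(1+qb'e^M)$ and bounds the number of these rounds.

*Step 3: the margins grow.*

From now on all margins lie in $[U,\infty)$, where $p$ is convex. For $0\le k<\nu$ define $\psi_k\ge U$ by $p(\psi_k)=\Phi/(2^k\nu)$. These numbers never decrease.

With the margins sorted in increasing order, $\Phi\le\sum_{k<\nu}2^kp(u_{(2^k)})$. So in each round some $k$ has $u_{(2^k)}\le\psi_k$, and hence $W\ge2^kw(\psi_k)$. In that round $p(\psi_k)$ falls by at least $\kappa w(\psi_k)/\nu$. By convexity, $\psi_k$ rises by at least $\kappa/\nu$.

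By time $T\ge2T_1$, some $\psi_k$ is therefore at least $\psi=\kappa T/(2\nu^2)$. Since $\theta T=(\epsilon/\nu)^q\psi\ge1$, inequality (2) gives

$$\Phi_T\le m\nu\,p(\psi)\le\epsilon m\,p(\theta T).$$

Thus at most $\epsilon m$ margins are at most $\theta T$. ∎

The final passage from a small potential to good margins on most examples is also used by Shamir [15] for convex losses with polynomial tails. Combining the four theorems with (1) gives our main result.

**Theorem 5** *(a) For an admissible potential the following are equivalent:*

1. *some rescaling algorithm boosts;*
2. *the normalized algorithm boosts with a scale that depends only on $r$ and $\epsilon$;*
3. *for every $r\in(0,1)$ there is $c>0$ such that $Q_r(\Lambda)\ge\Lambda^c$ for all large $\Lambda$.*

*(b) For a tame potential, the un-normalized algorithm boosts if and only if the potential has polynomial windows. The "only if" part holds for every admissible potential.*

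**Proof:** (a) Clearly 2 implies 1.

Suppose 3 fails for some $r$, and fix an odd $N\ge\max\{3,1/r\}$. Since $Q_{1/N}=O(Q_r)$, for each $C$ there are arbitrarily large $\Lambda$ with $Q_{1/N}(\Lambda)\le\Lambda^{1/(2C)}$. Put $\epsilon=\Lambda^{-1/C}$. By Theorem 1, an algorithm of scale at most $\epsilon^{-C}$ has error at least $c_N\sqrt\epsilon>\epsilon$ with probability at least $0.8$. The edge and the hypothesis class do not depend on $C$, so 1 fails.

Suppose 3 holds. We find $\lambda\le\mathrm{poly}(1/\epsilon)$ meeting condition 1 of Theorem 3. If $w$ is unbounded, it is nonincreasing with $w(s)=O(1/s)$, and $\lambda=O(1/(r^2\epsilon))$ works. If $w\le\bar w$, use 3 to choose $\lambda$ with

$$\frac{w(-\lambda)}{w(r\lambda/2)}\ge\frac{4\bar w}{r\epsilon\,w(1)}.$$

This suffices because $\min\{w(-\lambda),w(1)\}\ge w(-\lambda)w(1)/\bar w$. Admissibility gives condition 2 of Theorem 3 with $M\le\mathrm{poly}(\lambda)$. By (1) with $\theta=1/\lambda$, a polynomial sample gives error at most $2\epsilon$. Hence 2 holds.

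(b) Suppose $p$ has polynomial windows. The steps sum to at most $T$, so Theorem 4 gives normalized margin above $\theta$ on all but $\epsilon m$ examples. As $1/\theta$ is polynomial in $1/\epsilon$, $1/r$ and $\log m$, bound (1) gives error at most $2\epsilon$ with polynomial $m$ and $T$.

Suppose $p$ lacks polynomial windows. Then it gives up, and for every $n$ Theorem 2 applies with arbitrarily large $K$. Reaching error $\epsilon=K^{-C_0n}/2$ takes more than $(2\epsilon)^{-n/C_0}$ rounds, even with $r=1/2$ and $d=1$. Since $n$ is arbitrary, no polynomial bound holds. ∎

## 6 Some Sigmoids That Boost

The potentials of AdaBoost and LogitBoost are tame and do not give up, so Theorem 5 recovers the two boosters of [6]. We turn to new cases, starting with power-law tails.

**Corollary 2** *Let $w$ be unimodal with $|w'|/w$ bounded. Suppose $w(-s)=\Theta(s^{-\beta})$ and $w(s)=\Theta(s^{-\gamma})$ as $s\to\infty$, where $\gamma>1$. The un-normalized algorithm boosts if and only if $\beta<1$. Some rescaling algorithm boosts if and only if $\beta<\gamma$.*

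**Proof:** The potential is tame, and $Q_r(\Lambda)=\Theta(1+\Lambda^{\gamma-\beta})$. If $\beta\ge1$, then $b\ell(b)/(a\ell(a))$ is bounded over $1\le a<b$, so there is no $K$-window for large $K$. If $\beta<1$, then $a=K^C$ and $b=aK^{2/(1-\beta)}$ form a $K$-window for a suitable constant $C$ and all large $K$. ∎

**Corollary 3** *For the two-temperature logistic loss [11] with $0<t_1\le1<t_2$, the normalized algorithm with a tuned scale boosts, and the un-normalized algorithm does not.*

**Proof:** Let $\log_tz=\int_1^zv^{-t}dv$. The loss is $p=-\log_{t_1}z$, where $z\in(0,1)$ solves $u=\log_{t_2}z-\log_{t_2}(1-z)$. Thus $1/w=z^{t_1}\bigl(z^{-t_2}+(1-z)^{-t_2}\bigr)$. The function

$$z^{1-t_1}\frac{d(1/w)}{dz}=-(t_2-t_1)z^{-t_2}+t_1(1-z)^{-t_2}+t_2z(1-z)^{-t_2-1}$$

is increasing, so $w$ is unimodal. With $\bar z=\min\{z,1-z\}$ we have $|d\ln w/dz|=O(1/\bar z)$ and $dz/du\le\bar z^{t_2}$, so $|w'|/w$ is bounded. In both tails $\bar z=\Theta(|u|^{-1/(t_2-1)})$. Hence $\beta=(t_2-t_1)/(t_2-1)$ and $\gamma=t_2/(t_2-1)$, and $1\le\beta<\gamma$. ∎

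This loss is bounded when $t_1<1$. When $t_1=1$ it is unbounded, and still fails without tuning. Our last example is bounded and needs no tuning.

**Corollary 4** *There is a bounded sigmoidal potential whose un-normalized algorithm boosts.*

**Proof:** Let $s_1=4$ and $s_{j+1}=s_j^2$. Put $w(u)=e^{-u}$ for $u\ge1$, and $\ell(s)=s_j^{-4}$ on $[2s_j,s_{j+1}]$. On $[s_j,2s_j]$ let $\ln\ell$ decrease smoothly from $-2\ln s_j$ to $-4\ln s_j$, with slope $O(\ln s_j/s_j)$. Complete $w$ on $[-4,1]$ so that it is smooth, positive and unimodal.

The potential $p(u)=\int_u^\infty w$ is tame. It is bounded because $\int_{s_j}^{s_{j+1}}\ell\le2/s_j$. The pair $(2s_j,s_j^2)$ is an $(s_j/2)$-window. For $K\ge3$, the least $j$ with $s_j\ge2K$ therefore gives a $K$-window with $b\le(2K)^4$. ∎

For each fixed $\lambda\ge1$, the potential $p(\lambda u)/p(-\infty)$ is also tame and has the large windows of $p$ divided by $\lambda$, so it boosts too. As $\lambda\to\infty$ these potentials converge to the $0,1$ loss at every $u\ne0$.

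## 7 Conclusions

We have closed the gap left in [6] for tame potentials, and have characterized the admissible potentials that boost when the scale is tuned or varied. A sigmoidal shape does not by itself prevent boosting. With a tunable scale, what matters is that the left tail of the weights be polynomially heavier than the right. With a fixed scale, the left tail must also contain long stretches on which it decays polynomially more slowly than $1/s$.

The results have limits. Our lower bounds use weak learners that see the weighted sample, and the one in Theorem 2 also tracks the sum of the steps. We have not proved them for learners restricted to a constant number of random draws. Theorem 5(a) counts the scale as a resource, although Corollary 1 does not. Finally, we have varied only the scale of the potential. BrownBoost [7] also shifts it over time, and a characterization of such families remains open.

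## References

[1] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2):197–227, 1990.

[2] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[3] J. Friedman, T. Hastie, and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *The Annals of Statistics*, 28(2):337–407, 2000.

[4] L. Mason, J. Baxter, P. Bartlett, and M. Frean. Boosting algorithms as gradient descent. In *Advances in Neural Information Processing Systems 12*, 2000.

[5] P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78(3):287–304, 2010.

[6] N. Duffy and D. Helmbold. Potential boosters? In *Advances in Neural Information Processing Systems 12*, pages 258–264, 2000.

[7] Y. Freund. An adaptive version of the boost by majority algorithm. *Machine Learning*, 43(3):293–318, 2001.

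[8] M. Telgarsky. A primal-dual convergence analysis of boosting. *Journal of Machine Learning Research*, 13:561–606, 2012.

[9] M. Telgarsky. Boosting with the logistic loss is consistent. In *COLT*, 2013. arXiv:1305.2648.

[10] R. Nock and Y. Mansour. How to boost any loss function. In *NeurIPS*, 2024. arXiv:2407.02279.

[11] E. Amid, M. K. Warmuth, and S. Srinivasan. Two-temperature logistic regression based on the Tsallis divergence. In *AISTATS*, 2019. arXiv:1705.07210.

[12] T. Sypherd, N. Stromberg, R. Nock, V. Berisha, and L. Sankar. Smoothly giving up: robustness for simple models. arXiv:2302.09114, 2023.

[13] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26(5):1651–1686, 1998.

[14] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18(3):1269–1283, 1990.

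[15] O. Shamir. Gradient methods never overfit on separable data. arXiv:2007.00028, 2020.
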